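# Sharp Limits on Improving Labelling Designs for Sequential Decisions on Language Model Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

To decide whether an update changed the accuracy of a language model by more than a tolerance $\delta$, one can bet on estimates that combine an automatic judge with human labels. The procedure SOLD chooses the prompts to label optimally for such bets. In the examples reported with it, other valid tests gather evidence at most 0.74% faster, and randomising between two labelling designs saves 17% of the draws. We determine the worst case of both comparisons, and neither is bounded. Let $\pi$ be the proportion of prompts on which the two versions disagree. When $\delta/\pi$ is small, we find the largest gain from randomisation exactly. It is a factor $\sqrt{\pi/\delta}+2/3+o(1)$. With a correct judge, we prove that SOLD's one-sided tests are nearly optimal among all valid tests when evidence accumulates slowly, and we find the largest relative loss with its sharp constant. As $b=1-\delta/\pi$ tends to zero, however, the best test can be faster by a factor asymptotic to $c_\star/\sqrt{b\log(1/b)}$, where $c_\star\approx0.78$, and by no more.

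## 1 Introduction

Before an update of a language model is released, someone must establish whether it is better than the old version, worse, or practically the same. An automatic judge predicts the outcome on every prompt, and a few human labels correct its errors (Angelopoulos et al., 2023; Zrnic and Candès, 2024). If a test bets on the corrected estimates, labelling can stop at any time. A test whose log-wealth grows at rate $G$ needs about $\log(1/\alpha)/G$ draws at level $\alpha$, so labelling designs can be compared by their growth rates.

Zhou, Xie and Liu (2026), henceforth ZXL, derive the design with the largest growth rate. Their procedure, SOLD, is asymptotically optimal among procedures that bet on the judge-corrected estimates. Two comparisons indicate how much this optimality means. The first is with all valid tests. For a correct judge, ZXL report that the best such test is at most 0.74% faster in 48 pools, and that the two rates agree to first order in two limiting regimes. The second is with procedures that use one design throughout. Declaring an update negligible requires two tests that bet in opposite directions, and SOLD serves them by choosing at random between two designs. ZXL give an example in which this takes 0.83 times the draws of the best single design. They do not determine the worst case of either comparison.

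Both comparisons have precedents. Hsu and Shekhar (2026) observe that a test based on the reverse information projection (Grünwald et al., 2024) grows at least as fast as a betting test under active labelling, and compare the two empirically. They choose a single design that maximises the smaller of two growth rates. Juneja and Krishnasamy (2019) characterise the best rate for testing a linear combination of means in one-parameter exponential families, and Spertus et al. (2024) optimise sequential tests for stratified populations. Owen and Zhou (2000) point out that mixing a nearly perfect importance sampler with a defensive one can greatly increase its variance. This effect is one ingredient of our example for randomisation. To our knowledge, none of these works gives the worst-case ratios studied here.

We first compare SOLD with the best valid test, whose rate we call $I^\star$ (Theorem 1). For a fixed tolerance, the largest relative loss is an explicit constant times $\sqrt{I^\star}/\log(1/I^\star)$ as $I^\star\to0$. This needs no condition on the pool beyond a correct judge. The loss is unbounded, however, when the tolerance approaches the proportion of disagreements, and we obtain its exact asymptotic size. We then bound the gain from randomisation in terms of the bias of the judge, and find its supremum exactly for all small tolerances (Theorem 2).

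Section 2 recalls the setting, Section 3 states the results and Section 4 discusses them. The supplement proves the results in order.

## 2 Methodology

### 2.1 Problem setup

We follow ZXL. Write $\mathbb E$ for the average over a finite pool of prompts. The outcome $Y(x)\in\{-1,0,1\}$ is the correctness of the new version on prompt $x$ minus that of the old one. The judge supplies a distribution $\mathbf p(x)$ for $Y(x)$, with mean $m(x)$. Put $\theta=\mathbb EY$ and $\mu=\mathbb Em$. The four null hypotheses are
$$H_0^{(1)}:\theta\le\delta,\qquad H_0^{(2)}:\theta\ge-\delta,\qquad H_0^{(3)}:\theta\ge\delta,\qquad H_0^{(4)}:\theta\le-\delta .$$
Rejecting the first declares the update improved, rejecting the second declares it worsened, and rejecting the last two declares it negligible.

The versions disagree on a proportion $\pi>\delta$ of the prompts, and $Y=m=0$ is known on the rest. Drawing the rest never helps, as noted after (1), and deleting them only rescales the problem. **We therefore take $\pi=1$.** For a general pool, replace $\delta,\theta,\mu$ below by $\delta/\pi,\theta/\pi,\mu/\pi$.

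Each null hypothesis can then be written as $\mathbb EV\le b$, for an outcome $V\in\{0,1,2\}$ with prediction $h$. For tests 1 and 4, $(V,h)=(1+Y,1+m)$, and for tests 2 and 3, $(V,h)=(1-Y,1-m)$. The threshold is $b=1+\delta$ for tests 1 and 2, and $b=1-\delta$ for tests 3 and 4. As in ZXL, we assume that $\mathbb Eh>0$ for each test.

### 2.2 Designs, bets and growth rates

Write $e=V-h$ and $\Delta=\mathbb Eh-b$. A design is a function $r\ge0$ with $\mathbb Er=1$, and it draws $x$ with probability proportional to $r(x)$. A bet $\lambda\ge0$ multiplies the wealth by $1+\lambda(\Delta+e/r)$. It is safe if $(1+\lambda\Delta)r\ge\lambda h$ at every prompt. Averaging this condition gives $\lambda\le1/b$ and $1+\lambda\Delta>0$.

In terms of the normalised bet $t=\lambda/(1+\lambda\Delta)$, the safe bets are exactly the $t\ge0$ with $r\ge th$. The growth rate is
$$g(r,\lambda)=\mathbb E\big[r\log\{1+\lambda(\Delta+e/r)\}\big]=-\log(1-t\Delta)+\mathbb E\big[r\log(1+te/r)\big],\tag{1}$$
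where prompts with $r=0$ contribute zero. The term $r\log(1+te/r)$ is nondecreasing in $r$ and vanishes when $e=0$. Hence mass placed on prompts where the versions agree can be moved elsewhere without loss.

Let $G(r)$ be the supremum of (1) over safe bets, and let $G^\star=\sup_rG(r)$. These use the actual outcomes. A subscript $\mathbf p$ means that each outcome is instead averaged over $\mathbf p(x)$. Thus $G^\star_{\mathbf p}$ is the rate of the design and bet that SOLD computes from the judge's probabilities, when these are correct.

### 2.3 Three-way decision

Index the four tests by $k$. For a negligible update with $|\theta|<\delta$, define
$$S=\sup_r\min\{G_3(r),G_4(r)\},\qquad \Gamma=\min_{0\le w\le1}\sup_r\{wG_3(r)+(1-w)G_4(r)\}.$$
ZXL show that, as $\alpha\to0$, SOLD needs $\{1+o(1)\}\log(1/\alpha)/\Gamma$ draws on average (their Theorem 3). This is for SOLD without refitting and without stopping when the pool is exhausted. Betting under one fixed design needs at least $\{1-o(1)\}\log(1/\alpha)/S$ draws (their Theorem 2(a)). The gain from randomisation is therefore $\Gamma/S$.

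## 3 Theoretical analysis

Throughout, $\phi(z)=z-\log(1+z)$.

### 3.1 The best valid test

For the first comparison, each draw of $x$ returns an independent label from a distribution $F(\cdot\mid x)$. This describes a pool with many more copies of each kind of prompt than there are draws. A test is valid if its type I error is at most $\alpha$ for every $F$ under which $\mathbb EV\le b$. The judge is correct if $F=\mathbf p$.

Write $\mathbb E_x$ for expectation under $\mathbf p(x)$. For $\Delta>0$, define
$$\gamma_x(a)=\exp\mathbb E_x\log(a+V),\qquad I^\star=\max_{a(\cdot)\ge0}\ \log\frac{\mathbb E[\gamma_X\{a(X)\}]}{\mathbb E[a(X)]+b}.\tag{2}$$

**Proposition 1 (Best growth rate).** *Suppose that the judge is correct and $\Delta>0$. Let $a^\star$ attain (2), and put $\gamma^\star(x)=\gamma_x\{a^\star(x)\}$.*

*(a) A valid sequential test with power at least $1-\varpi$ needs at least $\{(1-\varpi)\log(1/\alpha)-\log2\}/I^\star$ draws on average.*

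*(b) Replace the prediction $h$ by $\eta=e^{-I^\star}\gamma^\star-a^\star$, and use the design proportional to $\gamma^\star$. Then the bet $1/(\mathbb Ea^\star+b)$ is safe and has growth rate $I^\star$.*

Proposition 1 is a benchmark built from known ideas. It combines the dual form of the divergence of Honda and Takemura (2010) with the equalisation of divergences in Juneja and Krishnasamy (2019). The best prediction $\eta$ is the mean under the least favourable null distribution, and not the true mean. Since the bet is safe, the test in (b) is also valid on every pool with fixed outcomes.

### 3.2 Comparison of SOLD with the best valid test

Define
$$N_J(A)=e^J(1+\log A)-A,\qquad M(J)=\max_{A\ge1}\Big(1-\frac1A\Big)N_J(A),\qquad c_\star=\sup_{J>0}\frac J{\sqrt{M(J)}}.$$
Numerically, $c_\star\approx0.78$.

**Theorem 1 (Largest improvement on SOLD).** *Consider all pools with a correct judge and $\Delta>0$, where $0<b<2$.*

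*(a) For every pool, $I^\star(1-6\sqrt{I^\star}/b)\le G^\star_{\mathbf p}\le I^\star$.*

*(b) For fixed $b$, over pools with $I^\star\to0$,*
$$\limsup\ \Big(1-\frac{G^\star_{\mathbf p}}{I^\star}\Big)\frac{\log(1/I^\star)}{\sqrt{I^\star}}=\sqrt{\frac{32}{27}}\ \frac{2-b}b .$$

*(c) As $b\to0$,*
$$\sup_{\rm pools}\frac{I^\star}{G^\star_{\mathbf p}}=\frac{c_\star+o(1)}{\sqrt{b\log(1/b)}} .$$

For the decisions improved and worsened, $b>1$. Parts (a) and (b) then show that no valid test improves much on SOLD in problems that need many draws, however confident the judge is. At $b=1$ and $I^\star=10^{-3}$, the leading term in (b) is a loss of 0.5%, which is of the size that ZXL observed.

Part (c) concerns the decision negligible, when the tolerance is close to the proportion of disagreements. In the pools that attain (c) for test 4, the rate $I^\star$ of test 3 tends to infinity. Running the two tests of Proposition 1(b) in turn therefore beats the rate $\Gamma_{\mathbf p}\le G^\star_{4,\mathbf p}$ of the whole decision by at least the same asymptotic factor.

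The extremal pools in (b) and (c) have two groups. In the first, the judge is certain that $V=2$. In the second, it gives a small probability to $V=2$ and the rest to $V=0$. A valid test can concede the worst outcome on the second group and never label it. SOLD includes that group's small positive prediction in its estimate, so it must spend draws there to keep its bet safe.

### 3.3 The gain from randomised designs

Let $\kappa=2\delta/(1+\delta)$, let $y>0$ solve $\phi(y)=\kappa$, and put
$$R(\delta)=y/\kappa .$$
Since $\phi(y)\le y^2/2$, we have $R(\delta)\ge\delta^{-1/2}$. Inverting the series of $\phi$ gives $R(\delta)=\delta^{-1/2}+2/3+O(\delta^{1/2})$.

**Theorem 2 (Largest gain from randomisation).** *Consider all pools with $|\theta|<\delta$ and all judges. There are absolute constants $C,\delta_0>0$ with the following properties.*

*(a) If $\delta\le1/2$, then*
$$\frac\Gamma S\le C\min\Big\{1+\frac{|\theta-\mu|}{\sqrt\delta},\ \frac{\delta+|\theta|}{\delta-|\theta|}\Big\}.$$

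*(b) For every $\delta\in(0,1)$, $\sup\Gamma/S\ge R(\delta)$.*

*(c) For every $\delta\le\delta_0$, $\sup\Gamma/S=R(\delta)$.*

At $\delta=0.10$, $0.05$ and $0.02$, $R(\delta)$ is 4.01, 5.27 and 7.82. The ratio 0.83 of ZXL can thus be lowered to about 0.25, 0.19 and 0.13. By (a), a large gain requires both a biased judge and an update near the edge of the tolerance.

In the pool for (b), $\theta$ is just above $-\delta$. The judge is exactly right where the old version wins, and far too pessimistic where the new version wins. Test 4 grows fastest by drawing only the latter prompts, on which its estimate has no variance. Test 3 cannot bet unless the former prompts are also drawn. Under one design, every such draw is an outlier for test 4. With two designs, test 4 abstains during the few steps that test 3 needs.

## 4 Discussion

The two results suggest different changes in practice. Theorem 1 shows that even perfectly calibrated predictions can be the wrong ones to bet on, and Proposition 1(b) gives the shifted predictions that remove the loss. Theorem 2 shows that SOLD's use of two designs cannot be dropped when the judge may be biased. Most of that gain comes from having two designs at all, since running the tests one after the other already gives a rate of at least $\Gamma/2$ (Lemma S5).

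Like the optimality theorems of ZXL, our results count draws and not distinct labels. Theorem 1 concerns the rate before the outcomes of individual prompts have been learned, whereas Theorem 2 concerns the rates for fixed outcomes. We have not computed $\delta_0$, and the value given by our proof is small. At the three tolerances above, $R(\delta)$ is therefore proved only to be a lower bound on the largest gain. The full range of Theorem 2(c) remains open.

# Supplement

The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## S1 Proof of Proposition 1

For a fixed prompt, write $u=a+h$, $d=u-\gamma(a)$ and $p=\Pr_x(V>0)$. Then $p\le h\le2p$.

**Lemma S1.** *The function $\gamma$ is concave, $\gamma'\ge1$ and $a\le\gamma\le u$. Hence $d$ is nonincreasing and $0\le d\le h$. For $a>0$,*

*(i) $d\le(a+2)(\gamma'-1)$;*

*(ii) $\gamma'-1\ge p\{\log(1/a)-2\}$ if $p\le1/2$.*

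*Proof.* A geometric mean of nonnegative affine functions is concave, and $\gamma'=\gamma\,\mathbb E_x[1/(a+V)]$. The first claims follow from the inequalities between the harmonic, geometric and arithmetic means.

Put $W=(a+V)/\gamma$, so that $\mathbb E_x\log W=0$. Then $d=\gamma\,\mathbb E_x\phi(W-1)$ and $\gamma'-1=\mathbb E_x\phi(1/W-1)$. We have $\phi(W-1)\le\max(W,1)\,\phi(1/W-1)$. For $W\le1$ this is $2\log(1/W)\le1/W-W$, and for $W\ge1$ it is $2(W-1)\le(W+1)\log W$. Since $\gamma\max(W,1)\le a+2$, (i) follows.

For (ii), $\gamma\ge a^{1-p}$ and $\mathbb E_x[1/(a+V)]\ge(1-p)/a$. Thus $\gamma'-1\ge\log\gamma'\ge p\log(1/a)-2p$. ∎

Write $I=I^\star$. The objective in (2) is positive for large constant $a$, because $\gamma(a)-a\to h$. It is at most $\log\{(\mathbb Ea+\mathbb Eh)/(\mathbb Ea+b)\}$, which tends to zero as $\mathbb Ea\to\infty$. So a maximiser exists, and
$$0<I\le\log(\mathbb Eh/b),\qquad \mathbb E\eta=b,\qquad \mathbb E\gamma^\star\ge be^I.\tag{S1}$$
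We have $\mathbb E[e^{-I}\gamma(a)-a]\le b$, with equality at $a^\star$. Therefore $a^\star(x)$ maximises $e^{-I}\gamma_x(a)-a$ for each $x$, and
$$\gamma_x'(a)\le e^I\quad\text{for }a\ge a^\star(x),\tag{S2}$$
with equality at $a^\star(x)$ if this is positive.

If $h(x)=0$, then $a^\star=\gamma^\star=\eta=0$, and we set $F(\cdot\mid x)=\mathbf p(x)$. Otherwise $a^\star+V>0$ almost surely, since $\gamma'(0+)=\infty$ when $0<p<1$. In that case, give $F(\cdot\mid x)$ the density $e^{-I}\gamma^\star/(a^\star+V)$ with respect to $\mathbf p(x)$, and put any remaining mass at $V=0$. By (S2) the remaining mass is nonnegative, and it is zero unless $a^\star=0$.

The mean of $a^\star+V$ under $F(\cdot\mid x)$ is $e^{-I}\gamma^\star$, so the mean of $V$ is $\eta(x)$. Hence $F$ satisfies the null hypothesis. Also $\mathrm{KL}\{\mathbf p(x),F(\cdot\mid x)\}\le I$ for every $x$. By the chain rule, the divergence between the stopped experiments is at most $I$ times the expected number of draws. By data processing it is at least $(1-\varpi)\log(1/\alpha)-\log2$, as in Kaufmann et al. (2016). This proves (a).

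In (b), the new gap is $\mathbb E\eta-b=0$ and $r/\lambda=a^\star+\eta\ge\eta$, so the bet is safe. The wealth factor is $(a^\star+V)/(e^{-I}\gamma^\star)$. Its logarithm has mean $I$ at every prompt that can be drawn. ∎

## S2 Proof of Theorem 1

### S2.1 Reduction to single prompts

Write $G=G^\star_{\mathbf p}$, which is positive because $\Delta>0$. Designs with positive safe bets correspond to functions $a\ge0$, through $r=u/U$ and $t=1/U$, where $u=a+h$ and $U=\mathbb Eu$. By (1), their growth rate is
$$\log\frac U{\mathbb Ea+b}+\frac1U\,\mathbb E\Big[u\log\frac\gamma u\Big].$$
Jensen's inequality gives $G\le I$.

For $A\ge1$ we have $U\log\{U/(\mathbb Ea+b)\}\ge U(1+\log A)-A(\mathbb Ea+b)$. Writing $v=A\gamma/u$, we obtain
$$\mathbb E[u(1-G+\log v)-Aa]\le Ab.\tag{S3}$$
Equality holds if $a$ attains $G$ and $A=U/(\mathbb Ea+b)$.

Since $\mathbb E\eta=b$, (S3) says that $\mathbb EK\le0$, where
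$$\begin{aligned}K&=\frac uA(1-G+\log v)-a+a^\star-e^{-I}\gamma^\star\\&=(1-e^{-I}-G)\gamma^\star+\int_{a^\star}^a\{(1-G)\gamma'-1\}+G\Big(\gamma-\frac uA\Big)-\frac uA\phi(v-1).\end{aligned}\tag{S4}$$
We bound $G$ from below by choosing $A$, and then choosing $a\ge a^\star$ for each prompt. On prompts with $h=0$ we take $a=0$. Then $K=\gamma^\star=0$, and the lower bounds on $K$ below hold trivially.

For $A=1$, the inequality $\phi(-z)\le z^2/\{2(1-z)\}$ gives
$$K\ge(1-e^{-I}-G)\gamma^\star+\int_{a^\star}^a\{(1-G)\gamma'-1\}-Gd-\frac{d^2}{2\gamma}.\tag{S5}$$
Put $\omega=e^I-1$. By Lemma S1 and (S2), $d\le\omega(a^\star+2)$ for every $a\ge a^\star$.

### S2.2 Bounds for every pool

*Part (a).* We may assume that $\sqrt I<b/6<1/3$. Take $A=1$ and $a=a^\star+s$, with $s=\omega\sqrt{2/G}$. The integral in (S5) is at least $-Gs$, and
$$\frac{d^2}\gamma\le\frac{\omega^2(a^\star+2)^2}{a^\star+s}\le\omega^2\Big(a^\star+\frac4s\Big).$$
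Since $a^\star\le\gamma^\star$,
$$K\ge(1-e^{-I}-Ge^I-\omega^2/2)\gamma^\star-2\omega(G+\sqrt{2G}).$$
Now $\mathbb EK\le0$, (S1) and $G\le I$ give
$$G\ge e^{-I}-e^{-2I}-(\cosh I-1)-\frac{2I(I+\sqrt{2I})}b\ge I\Big\{1-2.1I-\frac{2(I+\sqrt{2I})}b\Big\}.$$
As $b<2$ and $\sqrt I<1/3$, this proves (a).

*Upper bound in (b).* Let $I\to0$ and take $A=1$. Put $\Lambda=\log(1/I)$ and $z=\sqrt{2I/3}$. All error terms below are uniform over prompts. Call a prompt light if $a^\star+h<I^{0.4}$. Since $\mathbb Eh>b$ and $h\le2$, the proportion of light prompts is at most $1-b/2+o(1)$.

On the other prompts take $a=a^\star$. Then $d\le\omega(u+2)\le u/2$, so $\gamma^\star\ge u/2\ge I^{0.4}/2$. Hence
$$Gd+d^2/(2\gamma)\le CI^2\gamma^\star+CI^{1.6}.$$

On a light prompt, Lemma S1(ii) and (S2) at $a=I^{0.4}$ give $\chi:=p\Lambda/I\le5/2+o(1)$. Take $a=\max(a^\star,2p/z)$. Since $d\le2p$ and $\gamma\ge a$,
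$$Gd+d^2/(2\gamma)\le\{1+o(1)\}pz .$$
If $a>a^\star$, then $a=2p/z\le\sqrt I$. By Lemma S1(ii), the integrand in (S5) is then at least $-I\{1-\chi/2+o(1)\}$. Using $2I/z=3z$, the last three terms of (S5) sum to at least
$$-\frac{Iz}\Lambda\Big[\chi\{1+3(1-\chi/2)_+\}+o(1)\Big].$$
The maximum of $\chi\{1+3(1-\chi/2)_+\}$ on $[0,5/2]$ is $8/3$, attained at $\chi=4/3$. Therefore $\mathbb EK\le0$ and $\mathbb E\gamma^\star\ge b$ give
$$b(I-G)\le\Big\{\frac83\Big(1-\frac b2\Big)+o(1)\Big\}\frac{Iz}\Lambda,$$
which is the required bound.

*Upper bound in (c).* It suffices to consider sequences with $b\to0$ along which $(I/G)\sqrt{b\log(1/b)}$ is bounded away from zero and $I\to J\in[0,\infty]$. By (S1), $I\le\log(2/b)$, so $G/\min(I,1)\le b^{1/2-o(1)}$.

If $0<J<\infty$, let $A$ attain $M(J)$. If $J=\infty$, let $A=2$. If $J=0$, let $A=1+\sqrt I$, for which $N_I(A)\ge I-\phi(\sqrt I)\ge I/2$. Put
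$$z=1-\frac1A,\qquad n=\frac{N_I(A)}{Ae^I}=\frac{1+\log A}A-e^{-I}.$$
In each case $z/\min(I,1)$ and $n/\min(I,1)$ are eventually bounded away from zero. Hence $G/z$ and $G/n$ are at most $b^{1/2-o(1)}$.

If $v\ge1$ at $a^\star$, take $a=a^\star$. The function $(1+\log v)/v$ decreases on $[1,A]$, so the first line of (S4) gives $K\ge(n-G)\gamma^\star$.

Otherwise choose $a>a^\star$ with $v=1$, which is possible because $\gamma/u\to1$. Then $\gamma=u/A$ and $d=zu$. With $G'=G/(1-G)$, the second line of (S4) gives
$$K\ge(n-G)\gamma^\star+(1-G)\int_{a^\star}^a(\gamma'-1-G').$$
By concavity, the integral is nonnegative unless $\gamma'(a)-1<G'$.

In that case Lemma S1(i) gives $zu\le(u+2)G'$, so $u\le b^{1/2-o(1)}$. Lemma S1(ii) then gives $\gamma'(a)-1\ge p\Lambda$, where now $\Lambda=\{1/2-o(1)\}\log(1/b)$ is the same for all prompts. Also $a\le\gamma=d/(zA)\le2p/(zA)$. The integral is therefore at least
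$$-\frac{2p}{zA}(G'-p\Lambda)\ge-\frac{G'^2}{2zA\Lambda}.$$

From $\mathbb EK\le0$ and (S1), $(n-G)be^I\le G'^2/(2zA\Lambda)$. Equivalently,
$$(I/G)^2\,b\log(1/b)\le\{1+o(1)\}\frac{I^2}{zN_I(A)}.$$
The right side tends to $J^2/M(J)$ if $0<J<\infty$, and to zero otherwise. The same choices of $A$ show that $c_\star<\infty$.

### S2.3 Pools that attain the bounds

Let a proportion $q=be^J/2$ of the prompts have $V=2$ with certainty. On the rest, let $V=2$ with probability $p$ and $V=0$ otherwise. An arbitrarily small change in $J$ makes $q$ rational and does not affect the limits below. Taking $a=0$ in (2) gives $I\ge J$.

Let $a$ attain $G$. Such an $a$ exists because the growth rate is upper semicontinuous in $a$ and is at most $\log\{U/(U-\Delta)\}$, which tends to zero as $U\to\infty$. Equality holds in (S3) with $A=1+\Delta/(\mathbb Ea+b)$.

In the expectation in (S3), a certain prompt contributes
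$$(a+2)(1-G+\log A)-Aa\le2(1-G+\log A).$$
For an uncertain prompt, put $z=2p/u\in(0,1)$ and $w=A(1-z)$. Since $\gamma=a(1+2/a)^p$, it contributes $-u\{G+\phi(w-1)-p\log(1+2/a)\}$. Hence some uncertain prompt satisfies
$$\frac{2p(1-q)}z\Big\{G+\phi(w-1)-p\log\frac{1-z+z/p}{1-z}\Big\}\le b\{N_J(A)-Ge^J\}.\tag{S6}$$

*Lower bound in (b).* Fix $b$, let $J\to0$, and take $p=4J/\{3\log(1/J)\}$. By (S1), $I\sim J$, and by part (a), $G\sim J$. Also $A-1\le\Delta/b=O(J)$. We use three estimates, of which the last follows from concavity in $z$:
$$\phi(w-1)=\phi(A-1)+\phi(-z)-(A-1)z\ge\phi(-z)-O(J)z,$$
$$-\log(1-z)=z+\phi(-z),$$
$$p\log(1+z/p)\le p\log(1+\sqrt J/p)+pz/\sqrt J=\{2/3+o(1)\}J+o(\sqrt J)z .$$
The expression in braces on the left of (S6) is thus at least
$$\{1/3-o(1)\}J+(1-p)z^2/2-o(\sqrt J)z\ge\{1-o(1)\}z\sqrt{2J/3}.$$
Since $\max_AN_J(A)=Je^J$, (S6) yields
$$I-G\ge J-G\ge\{1-o(1)\}\frac{2-b}b\,p\sqrt{2J/3}.$$
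This matches the upper bound.

*Lower bound in (c).* Fix $J$, let $b\to0$, and take $p=\{bM(J)/\log(1/b)\}^{1/2}$. Put $\zeta=b/\{2p(1-q)\}$. Then $\zeta\to0$ and $p/\zeta\to0$.

We have $1-z+z/p\le1/p$ and $z=1-1/A+(1-w)/A$. Also $|N_J(A)|/A\le e^J+1$. So (S6) gives
$$\begin{aligned}G\le{}&p\log(1/p)+\zeta\sup_{A\ge1}\Big\{\Big(1-\frac1A\Big)N_J(A)+\frac p\zeta\log A\Big\}\\&+\sup_{w>0}\big\{(e^J+1)\zeta|w-1|-p\log w-\phi(w-1)\big\}.\end{aligned}$$
The first supremum tends to $M(J)$. The second is $O(\zeta^2)$, because $-\log w=\phi(w-1)-(w-1)$ and $\phi(s)\ge s^2/\{2(1+|s|)\}$. Hence
$$G\le\{1+o(1)\}\sqrt{M(J)\,b\log(1/b)}.$$
Since $I\ge J$, taking the supremum over $J$ completes the proof. ∎

To verify the claim about test 3 in Section 3.2, use this last pool for test 4. Taking $a=b$ in (2) for test 3 gives a rate of at least $\log\{(1-q)b^p2^{1-p}/(2b)\}$, which tends to infinity.

## S3 Proof of Theorem 2

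By symmetry, suppose that $\theta\le0$. Write $\epsilon=\mathbb EV-b$, so that
$$\epsilon_4=\delta+\theta\le\delta\le\epsilon_3=\delta-\theta<2\delta .$$
Put $\rho=\epsilon_4/\epsilon_3$ and $\beta=\theta-\mu$. For a design that is positive wherever $e\ne0$, (1) gives
$$g(r,\lambda)=\lambda\epsilon-\mathbb E\big[r\,\phi\{\lambda(\Delta+e/r)\}\big]\le\lambda\epsilon.\tag{S7}$$
The variance $\operatorname{Var}(r)=\mathbb E[e^2/r]-\beta^2$ is the same for tests 3 and 4, and it is convex in $r$. For positive designs with $r'\ge(1-w)r$ and $w\le1/2$,
$$\operatorname{Var}(r')\le2\{\operatorname{Var}(r)+w\beta^2\}.\tag{S8}$$

### S3.1 Four lemmas

**Lemma S2 (Mixing).** *If $\lambda$ is safe for $r$, and $r'\ge(1-w)r$ is a design with $0\le w<1$, then*
$$G(r')\ge(1-w)g(r,\lambda)-w\phi(\lambda\Delta).$$

*Proof.* Put $A=1+\lambda\Delta$ and $t=\lambda/A$. The normalised bet $(1-w)t$ is safe for $r'$, and $1-(1-w)t\Delta=(1-w+wA)/A$. By (1) and monotonicity in $r$, its growth rate is at least
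$$\log A-\log(1-w+wA)+(1-w)\{g(r,\lambda)-\log A\}.$$
Now use $\log(1-w+wA)\le w(A-1)$. ∎

In particular, $G^\star$ is the supremum over strictly positive designs.

In the next two lemmas, $\delta\le1/2$ and the test is 3 or 4. Then $|\Delta|\le3/2$, and every safe bet is at most 2.

**Lemma S3 (Small bets).** *Let $r>0$, $\lambda\le1/6$ and $r\ge4\lambda|e|$. If $\lambda$ is safe, which holds when $r\ge2\lambda h$, then*
$$g(r,\lambda)\ge\lambda\epsilon-\lambda^2\{\epsilon^2+\operatorname{Var}(r)\}.$$

*Proof.* We have $1+\lambda\Delta\ge1/2$ and $|\lambda(\Delta+e/r)|\le1/2$. Apply $\log(1+z)\ge z-z^2$. ∎

**Lemma S4 (Truncation).** *Let $r>0$, let $\lambda$ be safe with $g(r,\lambda)>0$, and let $0<\tau\le1/3$. Put $r'=\max(r,\tau|e|)$, $n=\mathbb Er'$ and $\tilde r=r'/n$. Then $n\le2$ and*
$$\operatorname{Var}(\tilde r)\le180\,\epsilon/\min(\lambda,\tau).$$
*If $\tau\le\lambda$, then also $n\le1+40\tau\epsilon$.*

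*Proof.* Since $|e|\le2$, we have $n\le2$. Put $\xi=e+\Delta r$. By (S7) and $\phi(z)\ge z^2/\{2(1+|z|)\}$,
$$\mathbb E[\xi^2/(r+\lambda|\xi|)]\le2\epsilon/\lambda .$$
Moreover $r+\lambda|\xi|\le4r+\lambda|e|\le5\max(1,\lambda/\tau)r'$. Hence $\mathbb E[\xi^2/r']\le10\epsilon/\min(\lambda,\tau)$.

Where $r'>r$, we have $|\Delta|r\le|\Delta|r'\le|e|/2$. On these prompts $|\xi|\ge|e|/2$ and $|e+\Delta r'|\le3|\xi|$. A variance is at most the second moment about any constant, so
$$\operatorname{Var}(\tilde r)\le n\,\mathbb E[(e+\Delta r')^2/r']\le18\,\mathbb E[\xi^2/r'].$$
On the same prompts $r'\le4\tau^2\xi^2/r'$. Thus $n-1\le4\tau^2\mathbb E[\xi^2/r']$, which gives the last claim. ∎

**Lemma S5 (Two designs).** *We have*
$$(1/G_3^\star+1/G_4^\star)^{-1}\le\Gamma\le\min(G_3^\star,G_4^\star).$$
*If $S\le\Gamma/2$, then $\Gamma\le G_4^\star\{1-\Gamma/(4G_3^\star)\}$.*

*Proof.* Since $G_k\ge0$, the supremum in the definition of $\Gamma$ is at least $\max\{wG_3^\star,(1-w)G_4^\star\}$. This gives the lower bound, and $w\in\{0,1\}$ gives the upper bound.

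Every design has $G_3(r)\le S$ or $G_4(r)\le S$. So, for every $w$,
$$\Gamma-S\le\max\{w(G_3^\star-S),(1-w)(G_4^\star-S)\}.$$
Choosing $w$ to equalise the two terms and rearranging gives
$$(G_4^\star-\Gamma)(G_3^\star-S)\ge(\Gamma-S)(G_4^\star-S).$$
If $S\le\Gamma/2$, the right side is at least $\Gamma G_4^\star/4$. ∎

### S3.2 Part (a)

Put $L_k=G_k^\star/\epsilon_k$, which is at most 2 by (S7). For each test, take a positive design and a safe bet $\lambda$ with growth rate at least $G_k^\star/2$. By (S7), $\lambda\ge L_k/2$, and safety makes the design at least $\lambda h_k/4$. Lemma S4 with $\tau=1/3$ then gives positive designs $r_k$ with
$$r_k\ge|e|/6,\qquad r_k\ge L_kh_k/16,\qquad\operatorname{Var}(r_k)\le C\epsilon_k/L_k .$$

Fix a target rate $s\le cG_4^\star$ and use the bets $\lambda_k=2s/\epsilon_k$. They satisfy $\lambda_3\le\lambda_4\le2cL_4$. We use one of two designs.

The first is $r=(1-w)r_4+wr_3$ with $w=32\lambda_3/L_3$. For it we require also $s\le c\rho G_3^\star=c\epsilon_4L_3$. By convexity,
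$$\operatorname{Var}(r)\le C(\epsilon_4/L_4+s/L_3^2).$$

The second is $r=(1-w)r_4+w$ with $w=4\lambda_3$. For it we require also $s|\beta|\le c\epsilon_4\sqrt\delta$. By (S8),
$$\operatorname{Var}(r)\le C(\epsilon_4/L_4+s\beta^2/\delta).$$

For small enough $c$, both designs have $w\le1/2$, $r\ge2\lambda_kh_k$ and $r\ge4\lambda_k|e|$ for $k=3,4$. They also have $4s\{1+\operatorname{Var}(r)/\epsilon_4^2\}\le1$. By Lemma S3, both tests then grow at rate at least $2s-s=s$. Therefore
$$S\ge c\min(G_4^\star,\ \rho G_3^\star),\qquad S\ge c\min(G_4^\star,\ \epsilon_4\sqrt\delta/|\beta|).\tag{S9}$$
Since $\Gamma\le G_3^\star$ and $\Gamma\le G_4^\star\le2\epsilon_4$, part (a) follows. ∎

### S3.3 Part (b)

Fix $\delta\in(0,1)$ and put $b=1-\delta$. Let $\epsilon\downarrow0$ with $q=(b+\epsilon)/2$ rational. The first group of prompts has proportion $q$, with $Y=1$ and $m=-1+\epsilon$. The second group has $Y=m=-1$. Then $\epsilon_4=\epsilon$ and $\Delta_4=q\epsilon-b<0$.

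Under the uniform design on the first group, $\lambda=1/b$ is safe for test 4 and $\Delta_4+e/r=\epsilon$. Thus $G_4^\star\ge\log(1+\epsilon/b)$. Under the uniform design on the whole pool, $|\Delta_3+e|\le4$, and the safe bet $\epsilon_3/32$ gives $G_3^\star\ge\epsilon_3^2/64\ge\delta^2/64$. By Lemma S5,
$$\Gamma\ge\{1-o(1)\}\epsilon/b .$$

Now consider any design, and let $w$ be the probability that it draws from the second group. We may assume that both tests have positive safe bets, so that the design is positive. Put $w_0=\epsilon/(y|\Delta_4|)$. We use the identity
$$\max_{0\le s<1}\{sy-\phi(-s)\}=\phi(y)=\kappa,\tag{S10}$$
in which the maximum is attained at $s=y/(1+y)$.

Suppose that $w\ge w_0$. On the second group $e=0$. Hence (S7), with $s=\lambda|\Delta_4|<1$, gives
$$g_4(r,\lambda)\le w_0sy-w\phi(-s)\le\kappa w_0 .$$

Suppose instead that $w\le w_0$. On the second group $h_3=2$, so a safe normalised bet for test 3 is at most
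$$\frac w{2(1-q)}\le\frac{w_0}{1+\delta-\epsilon}.$$
Since $\lambda/t\to1$ as $t\to0$ and $\epsilon_3<2\delta$, (S7) gives $G_3(r)\le\{1+o(1)\}\kappa w_0$.

Thus $S\le\{1+o(1)\}\kappa\epsilon/(yb)$, and $\liminf\Gamma/S\ge y/\kappa$. ∎

### S3.4 Part (c)

Let $\delta$ be small and write $R=R(\delta)$. Then $y\sim2\sqrt\delta$ and $y^2\le C\kappa$. We first show that every pool satisfies
$$RS\ge(1-C_1\rho)G_4^\star\tag{S11}$$
for an absolute constant $C_1$.

Take a positive design $r$ and a bet $\lambda$ that is safe for test 4, with $g=g_4(r,\lambda)>0$. Put
$$w_0=g/y,\qquad t=w_0/(1-\theta),\qquad\tau=20t .$$
By (S7), $t\le w_0\le2\lambda\rho\sqrt\delta$. So $\tau\le\min(\lambda,1/3)$ and $w_0\le1/2$ for small $\delta$. Let $\tilde r$ and $n$ be given by Lemma S4 for test 4, and define
$$\bar r=(1-w_0)\tilde r+t(1-Y).$$
This is a positive design. We bound the growth rates of both tests under it.

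*Test 4.* We have $\bar r\ge(1-w)r$, where $1-w=(1-w_0)/n$. By Lemma S4, $0\le w-w_0\le n-1\le Cw_0\epsilon_4$.

Let $s=y/(1+y)$. Concavity in the bet gives $g_4(r,s\lambda)\ge sg$. Also $-1\le\lambda\Delta_4\le\ell:=(1+\delta)/(1-\delta)$. Since $\ell^2-1=O(\delta)$ and $s\sim2\sqrt\delta$, for small $\delta$
$$\phi(s\ell)\le s^2\ell^2/2\le s^2/2+s^3/3\le\phi(-s).$$
Convexity of $\phi$ then gives $\phi(s\lambda\Delta_4)\le\phi(-s)$. By Lemma S2 and (S10),
$$\begin{aligned}G_4(\bar r)&\ge(1-w)sg-w\phi(-s)\\&=\kappa w_0-ww_0sy-(w-w_0)\phi(-s)\ge(1-C\rho)\kappa w_0 .\end{aligned}$$
The last step uses $\phi(-s)\le sy\le C\kappa$, $w\le C\rho$ and $\epsilon_4\le\rho$.

*Test 3.* We have $(1-w_0)\tilde r\ge\tau|e|/4=5t|e|$ and $h_3=1-m\le1-Y+|e|$. Hence $\bar r\ge th_3$, and the bet $\lambda_3=t/(1-t\Delta_3)=t\{1+O(t)\}$ is safe. For small $\delta$ it satisfies $\lambda_3\le1/6$ and $\bar r\ge4\lambda_3|e|$.

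By Lemma S4 and (S8), $\operatorname{Var}(\bar r)\le C(\epsilon_4/t+w_0)$. Lemma S3 and $w_0\le4\rho\sqrt\delta$ now give
$$G_3(\bar r)\ge t\epsilon_3\{1-C(t+\rho+w_0^2/\epsilon_3)\}\ge(1-C\rho)\,t\epsilon_3 .$$
Finally,
$$t\epsilon_3=w_0\frac{2\delta-\epsilon_4}{1-\theta}\ge(1-\rho)\kappa w_0 .$$

Both rates are nonnegative, so both are at least $(1-C_1\rho)\kappa w_0=(1-C_1\rho)g/R$. Letting $g$ tend to $G_4^\star$ proves (S11).

Suppose now that some pool has $\Gamma>RS$. Then $S<G_4^\star/R$, and $R$ is large. So the minimum in the first bound of (S9) must be its second term, and
$$\Gamma>RS\ge cR\rho\,G_3^\star .$$
Since also $S\le\Gamma/2$, Lemma S5 gives
$$\Gamma\le(1-cR\rho/4)\,G_4^\star .$$
For $\delta$ below an absolute constant, $cR/4\ge C_1$. Then (S11) gives $\Gamma\le RS$, a contradiction. Together with part (b), this proves (c). ∎
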